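# Lower semicontinuous type regularity conditions and the classical subdifferential: the role of $c_0$

Claude

*Autonomous unpublished manuscript*

Boţ and Grad showed that a lower semicontinuous type regularity condition on a convex perturbation function $\Phi:X\times Y\to\overline{\mathbb R}$ is equivalent to a formula for $\partial_\varepsilon\Phi(\cdot,0)$, required for all $\varepsilon\ge0$. We prove that the case $\varepsilon=0$ alone suffices when $X$ is a Banach space containing no copy of $c_0$, $Y$ is metrizable and the conjugate of $\Phi(\cdot,0)$ has a norm open domain. Without the last assumption we still obtain zero duality gap on the interior of this domain. Among normed spaces the hypothesis on $X$ is also necessary. The analogous statement for the closedness type regularity condition holds in a Banach space exactly when the space is reflexive.

**Keywords:** convex subdifferentials, regularity conditions, stable zero duality gap, Banach spaces without $c_0$, thick sets

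**AMS Subject Classification:** 90C46, 49N15, 46B20

## 1. Introduction

Formulae for $\varepsilon$-subdifferentials carry more information than formulae for the classical subdifferential, because approximate minimizers may exist where exact ones do not. In this paper we ask when the classical formula nevertheless implies all the approximate ones.

Let $X$ and $Y$ be separated locally convex spaces. Let $\Phi:X\times Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $F=\Phi(\cdot,0)$ proper, and put $p=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*)$. For $x^*\in X^*$ the problem
$$(P_{x^*})\qquad \inf_{x\in X}\{\Phi(x,0)-\langle x^*,x\rangle\}$$
and its conjugate dual
$$(D_{x^*})\qquad \sup_{y^*\in Y^*}-\Phi^*(x^*,y^*)$$
have the optimal values $-F^*(x^*)$ and $-p(x^*)$. The main theorem of Boţ and Grad [4, Theorem 3.1] states that
$$(L_\varepsilon)\qquad \partial_\varepsilon F(x)=\bigcap_{\eta>0}\operatorname{Pr}_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big)\quad\forall x\in X$$
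holds for every $\varepsilon\ge0$ if and only if
$$(LSC)\qquad p\text{ is weak}^*\text{ lower semicontinuous.}$$
This condition means that none of the above pairs has a duality gap. By [4, Theorem 4.1],
$$(R_\varepsilon)\qquad \partial_\varepsilon F(x)=\operatorname{Pr}_{X^*}\big(\partial_{\varepsilon}\Phi(x,0)\big)\quad\forall x\in X$$
holds for every $\varepsilon\ge0$ if and only if
$$(RC)\qquad \operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*)\text{ is weak}^*\text{ closed.}$$
For the classical formulae $(L_0)$ and $(R_0)$, the two conditions are only shown in [4] to be sufficient.

Later characterizations of zero duality gap also use arbitrarily small positive tolerances. For finite sums, Borwein, Burachik and Yao [2, Theorem 3.2] replace the formula by an inclusion between sums of $\varepsilon$- and $K\varepsilon$-subdifferentials, for all $\varepsilon>0$. Dinh, Goberna, López and Volle [11, Theorem 3.1] dispense with convexity and let $\varepsilon$ run through an interval $(0,\bar\varepsilon)$.

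Formulae with $\varepsilon=0$ are known to describe duality at those $x^*$ for which $(P_{x^*})$ has an optimal solution (see [5, 11]). Closest to our aim is the work of Correa, Hantoute and Jourani [8] and of Correa, Hantoute and López [9]. By [9, Proposition 1 and Theorem 5], in any Banach space a sequential rule for $\partial(f+g)$ is equivalent to $(f+g)^*$ being the norm lower semicontinuous hull of $f^*\square g^*$. Since a hull remains, this does not exclude duality gaps.

Our main result, Theorem 4.1, involves no hull. Let $X$ be a Banach space containing no copy of $c_0$, for example a reflexive space, $\ell_1$ or $L_1$, and let $Y$ be metrizable. Then $(L_0)$ excludes a duality gap at every $x^*$ in the norm interior of $\operatorname{dom}F^*$, whether or not $(P_{x^*})$ has a solution. If moreover $\operatorname{dom}F^*$ is open, for instance if $\operatorname{dom}F$ is bounded, then
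$$(L_0)\iff(LSC).$$
Theorem 4.2 shows that this statement is false in every other normed space $X$. Example 4.3 shows that the openness cannot be omitted. In Theorem 5.1 we prove that the corresponding equivalence of $(R_0)$ and $(RC)$ characterizes reflexivity among Banach spaces.

The main difficulty is to show that the range of $\partial F$ is large. This is done in Section 3. The model is a theorem of Fonf [12] (see also [16]): if $X$ contains no copy of $c_0$, then the norm attaining functionals of norm one, and in fact any James boundary, cannot be written as an increasing countable union of non-norming sets. We need a counterpart of the assertion on norm attaining functionals for convex functions whose domain may have empty interior. We obtain it in a local form and without symmetry.

## 2. Preliminaries

### 2.1. Notions

All spaces are real. We use the standard notation $\operatorname{dom}f$, $\operatorname{epi}f$, $f^*$, $\partial_\varepsilon f$ and $\partial f=\partial_0f$ of [17], with $\partial_\varepsilon f(x)=\emptyset$ when $f(x)=+\infty$. The graph and the range of $\partial f$ are $\operatorname{gph}\partial f$ and $\operatorname{Im}\partial f$. The indicator and the support function of a set $D$ are $\delta_D$ and $\sigma_D$.

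A *perturbation function* is always a function $\Phi$ as in the introduction, and $F$ and $p$ keep their meaning. Note that $p$ is convex and $p\ge F^*>-\infty$.

If $X$ is normed, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$. Topological notions in $X^*$ then refer to the norm, unless the weak$^*$ topology is named. We give $X\times X^*$ the maximum norm and set $\operatorname{dist}(q,\emptyset)=+\infty$. For $q=(x,x^*)$ and $w\in X$ we write
$$q+w=(x+w,x^*).$$
A *copy of $c_0$* is a subspace isomorphic to $c_0$.

We use the following standard facts (see [3, 17]).

- A convex set with nonempty interior has the same interior as its closure.
- A proper convex function that is bounded above on a ball is continuous on the interior of its domain.
- If $f$ is proper, convex and lower semicontinuous on a Banach space, then $\operatorname{gph}\partial f$ is closed and $f^*$ is continuous on $\operatorname{int}\operatorname{dom}f^*$. This interior consists of those $x^*$ for which $f-x^*$ is *coercive*, i.e. tends to $+\infty$ as $\|x\|\to\infty$.

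### 2.2. Results

The first lemma collects what we need from [4, Lemmas 2.1 and 2.3, Theorems 3.1 and 4.1].

**Lemma 2.1** *The function $F^*$ is the weak$^*$ lower semicontinuous hull of $p$. Moreover:*

(i) *$(LSC)$ $\iff$ $p=F^*$ $\iff$ $(L_\varepsilon)$ holds for all $\varepsilon\ge0$;*

(ii) *$(RC)$ $\iff$ $F^*(x^*)=\min_{y^*\in Y^*}\Phi^*(x^*,y^*)$ for all $x^*\in X^*$ $\iff$ $(R_\varepsilon)$ holds for all $\varepsilon\ge0$.*

The next one is the known interpretation of the classical formulae (cf. [5, 11]).

**Lemma 2.2** *Formula $(L_0)$ holds if and only if $p=F^*$ on $\operatorname{Im}\partial F$. Formula $(R_0)$ holds if and only if for each $x^*\in\operatorname{Im}\partial F$ there is $y^*$ with $\Phi^*(x^*,y^*)=F^*(x^*)$. In particular, $(R_0)$ implies $(L_0)$.*

*Proof* Outside $\operatorname{dom}F$ both sides of the formulae are empty. For $x\in\operatorname{dom}F$, the relation $(x^*,y^*)\in\partial_\varepsilon\Phi(x,0)$ means $F(x)+\Phi^*(x^*,y^*)\le\langle x^*,x\rangle+\varepsilon$. Hence
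$$\bigcap_{\eta>0}\operatorname{Pr}_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big)=\{x^*:F(x)+p(x^*)\le\langle x^*,x\rangle+\varepsilon\}.\tag{1}$$
The assertions follow, since $p\ge F^*$ and since $x^*\in\partial F(x)$ means $F^*(x^*)=\langle x^*,x\rangle-F(x)$. ∎

We also recall the Brøndsted–Rockafellar theorem [6].

**Lemma 2.3** *Let $f$ be proper, convex and lower semicontinuous on a Banach space. If $\eta>0$ and $x^*\in\partial_\eta f(x)$, there is $q\in\operatorname{gph}\partial f$ with $\|q-(x,x^*)\|\le\sqrt\eta$. In particular, $\operatorname{Im}\partial f$ is dense in $\operatorname{dom}f^*$.*

It allows us to measure by a convex function how far a point of $\operatorname{gph}\partial f$ can be translated while staying near the graph.

**Lemma 2.4** *Let $f$ be proper, convex and lower semicontinuous on a Banach space $X$, let $q=(x,x^*)\in\operatorname{gph}\partial f$ and let $\gamma>0$. There is a continuous convex function $e:X\to[0,+\infty)$ with $e(0)=0$ and the following properties.*

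(i) *If $(w_k)$ is bounded and $\operatorname{dist}(q+w_k,\operatorname{gph}\partial f)\to0$, then $e(w_k)\to0$.*

(ii) *If $e(w)\le\gamma^2$, there is $\tilde q=(\tilde x,\tilde x^*)\in\operatorname{gph}\partial f$ with*
$$\|\tilde q-(q+w)\|<2\gamma,\qquad\langle\tilde x^*-x^*,w\rangle>e(w)-\gamma^2/2.$$

*Proof* Put $h(u)=f(x+u)-f(x)-\langle x^*,u\rangle\ge0$ and
$$e(w)=\inf_{u\in X}\{h(u)+\gamma\|w-u\|\}.$$
Then $e$ is convex, nonnegative and $\gamma$-Lipschitz, $e\le h$ and $e(0)=0$.

(i) Choose $(x+u_k,x_k^*)\in\operatorname{gph}\partial f$ with $u_k-w_k\to0$ and $x_k^*\to x^*$. Since $(u_k)$ is bounded, $h(u_k)\le\langle x_k^*-x^*,u_k\rangle\to0$. Hence $e(w_k)\le h(u_k)+\gamma\|w_k-u_k\|\to0$.

(ii) Take $z^*\in\partial e(w)$. Then $\|z^*\|\le\gamma$ and $\langle z^*,w\rangle\ge e(w)$. Given $\eta>0$, choose $u$ with $h(u)+\gamma\|w-u\|\le e(w)+\eta$, so that $\|w-u\|\le\gamma+\eta/\gamma$. For all $v\in X$,
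$$h(v)\ge e(v)\ge e(w)+\langle z^*,v-w\rangle\ge h(u)+\langle z^*,v-u\rangle-\eta.$$
Thus $z^*\in\partial_\eta h(u)$, and Lemma 2.3 gives $(\tilde u,\tilde z^*)\in\operatorname{gph}\partial h$ within distance $\sqrt\eta$ of $(u,z^*)$. The point $\tilde q=(x+\tilde u,x^*+\tilde z^*)$ lies in $\operatorname{gph}\partial f$, and
$$\|\tilde q-(q+w)\|\le\gamma+\eta/\gamma+\sqrt\eta,\qquad\langle\tilde z^*,w\rangle\ge e(w)-\sqrt\eta\,\|w\|.$$
It remains to take $\eta$ small. ∎

The absence of $c_0$ is used only through the next lemma. It is a standard application of the Bessaga–Pełczyński theorem [1]: in a Banach space containing no copy of $c_0$, a series whose finite subsums form a bounded set converges. A similar construction underlies the compact variational principle of Deville and Fabian (see [10, Chapter V]).

**Lemma 2.5** *Let $X$ be a Banach space containing no copy of $c_0$, let $\Omega\subseteq X$ be nonempty and bounded, and let $\rho>0$. There is a nonempty finite set $S\subseteq\Omega$ such that $S+u\subseteq\Omega$ implies $\|u\|<\rho$.*

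*Proof* Assume the contrary and start with $S_0=\{v_0\}\subseteq\Omega$. Inductively choose $u_n$ with $\|u_n\|\ge\rho$ and $S_{n-1}+u_n\subseteq\Omega$, and put $S_n=S_{n-1}\cup(S_{n-1}+u_n)$. All finite subsums of $\sum u_n$ lie in $\Omega-v_0$. So the series converges, which contradicts $\|u_n\|\ge\rho$. ∎

## 3. The range of the subdifferential in spaces without $c_0$

**Theorem 3.1** *Let $X$ be a Banach space containing no copy of $c_0$, let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $U\subseteq\operatorname{dom}f^*$ be a nonempty open subset of $X^*$. If $D_1\subseteq D_2\subseteq\cdots$ are weak$^*$ closed convex subsets of $X^*$ with*
$$U\cap\operatorname{Im}\partial f\subseteq\bigcup_{n\ge1}D_n,$$
*then some $D_n$ has nonempty interior.*

*Proof* Suppose that every $D_n$ has empty interior. We construct a convergent sequence in $\operatorname{gph}\partial f$ whose limit has its dual component in $U$ but in no $D_n$.

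*Step 1: normalization.* By Lemma 2.3 there is $(x_0,x_0^*)\in\operatorname{gph}\partial f$ with $x_0^*\in U$. Subtracting $x_0^*$ from $f$, translating the sets and discarding finitely many of them, we may assume that $x_0^*=0\in D_1$.

Choose $r>0$ and $m\in\mathbb R$ such that $2rB^*\subseteq U$ and $f^*\le m$ on $2rB^*$. Then $f\ge2r\|\cdot\|-m$. The set
$$G=\{(x,x^*)\in\operatorname{gph}\partial f:\|x^*\|<r\}$$
is bounded, because its elements satisfy
$$r\|x\|-m\le f(x)-\langle x^*,x\rangle\le f(x_0)+r\|x_0\|.$$
Replace $D_n$ by $D_n\cap rB^*$. We then have
$$rB^*\cap\operatorname{Im}\partial f\subseteq\bigcup_{n\ge1}D_n,\tag{2}$$
so $\bigcup_nD_n$ is dense in $rB^*$ by Lemma 2.3.

The function $\tau=\sum_{n\ge1}2^{-n}\sigma_{D_n}$ is finite, nonnegative and sublinear on $X$. It satisfies
$$2^{-n}\sigma_{D_n}\le\tau\le\sigma_{D_n}+2^{-n}r\|\cdot\|\qquad(n\ge1).$$
If $\tau\ge c\|\cdot\|$ for some $c>0$, then $\sigma_{D_n}\ge(c/2)\|\cdot\|$ for large $n$. Weak$^*$ separation would give $(c/2)B^*\subseteq D_n$, which is excluded. Therefore
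$$\inf_{\|w\|=1}\tau(w)=0.\tag{3}$$
Next let $(w_k)$ be bounded with $\tau(w_k)\to0$. Then $\limsup_k\langle x^*,w_k\rangle\le0$ for $x^*\in\bigcup_nD_n$, and by density for all $x^*\in rB^*$. Thus
$$(w_k)\text{ bounded and }\tau(w_k)\to0\quad\Longrightarrow\quad w_k\to0\text{ weakly}.\tag{4}$$

For a finite set $K\subseteq G$ and $\theta>0$ define
$$\Omega(K,\theta)=\{v\in X:\tau(v)<\theta\text{ and }\operatorname{dist}(q+v,G)<\theta\text{ for all }q\in K\}.$$
This set contains $0$ and increases with $\theta$. It is bounded if $K\neq\emptyset$, and by (3) it is unbounded if $K=\emptyset$.

*Step 2: passing from one finite set to the next.* Let $K\subseteq G$ be finite and nonempty, let $\theta,\rho>0$ and $N\ge1$, and put
$$G_N=\{(x,x^*)\in G:x^*\notin D_N\}.$$
We claim that there are a nonempty finite set $K'\subseteq G_N$ and $\theta'>0$ such that

(a) for each $q'\in K'$ there are $q\in K$ and $v\in\Omega(K,\theta)$ with $\|q'-(q+v)\|<\theta$;

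(b) $\Omega(K',\theta')\subseteq\rho B$.

By Lemma 2.5 there is a nonempty finite $S\subseteq\Omega(K,\theta)$ such that all elements of
$$T=\{u\in X:S+u\subseteq\Omega(K,\theta)\}$$
have norm less than $\rho/2$. Note that $0\in T$. For $u\in T$ let
$$J(u)=\{(q,v)\in K\times S:\operatorname{dist}(q+v+u,G_N)<\theta\}.$$
Fix $u\in T$ for which $J(u)$ has the largest possible cardinality.

For each $j=(q,v)\in K\times S$ choose $q_j=(x_j,x_j^*)\in G$ with $\|q_j-(q+v+u)\|<\theta$, taking $q_j\in G_N$ when $j\in J(u)$. The set
$$K'=\{q_j:j\in J(u)\}$$
satisfies (a). It suffices to prove (b) for some $\theta'$, since (b) forces $K'\ne\emptyset$.

Choose $\gamma>0$ so small that, for all $j=(q,v)\in K\times S$,
$$\|q_j-(q+v+u)\|+2\gamma<\theta,\qquad\|x_j^*\|+2\gamma<r,\tag{5}$$
and, for all $j\in J(u)$,
$$\operatorname{dist}(x_j^*,D_N)>2\gamma.\tag{6}$$
Let $e_j$ be the function given by Lemma 2.4 for $q_j$ and $\gamma$.

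Assume that (b) fails for every $\theta'>0$. Then there is a sequence $(w_k)$ with
$$\|w_k\|=\rho,\qquad\tau(w_k)\to0,\qquad e_j(w_k)\to0\quad(j\in J(u)).$$
If $K'=\emptyset$, this follows from (3). Otherwise take $v_k\in\Omega(K',1/k)$ with $\|v_k\|>\rho$. This sequence is bounded, so $e_j(v_k)\to0$ for $j\in J(u)$ by Lemma 2.4(i). As $e_j$ is convex and $e_j(0)=0$, the vectors $w_k=\rho v_k/\|v_k\|$ have the required properties.

By (4) and $\sigma_{D_N}\le2^N\tau$, for large $k$ the vector $w=w_k$ satisfies
$$e_j(w)\le\gamma^2\quad(j\in J(u)),\tag{7}$$
$$\tau(v+u)+\tau(w)<\theta\quad(v\in S),\tag{8}$$
$$\sigma_{D_N}(w)+|\langle x_j^*,w\rangle|\le\gamma^2/2\quad(j\in K\times S).\tag{9}$$
Let $s$ be the largest number in $[0,1]$ such that $e_j(sw)\le\gamma^2$ for all $j\in K\times S$. For each $j$, Lemma 2.4(ii) gives $\tilde q_j=(\tilde x_j,\tilde x_j^*)\in\operatorname{gph}\partial f$ with
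$$\|\tilde q_j-(q_j+sw)\|<2\gamma,\qquad\langle\tilde x_j^*-x_j^*,sw\rangle>e_j(sw)-\gamma^2/2.\tag{10}$$
By (5), for $j=(q,v)$ we have $\tilde q_j\in G$ and $\|\tilde q_j-(q+v+u+sw)\|<\theta$. Together with (8) this shows that $u+sw\in T$. By (6), $\tilde q_j\in G_N$ for $j\in J(u)$. Hence
$$J(u)\subseteq J(u+sw).$$

Both $u$ and $u+sw$ have norm less than $\rho/2$, so $s<1$. By continuity, $e_i(sw)=\gamma^2$ for some $i\in K\times S$. This index is not in $J(u)$, because (7) gives $e_j(sw)\le s\gamma^2<\gamma^2$ for $j\in J(u)$. From (10) and (9),
$$\langle\tilde x_i^*,sw\rangle>\gamma^2/2-s|\langle x_i^*,w\rangle|\ge\sigma_{D_N}(sw).$$
Thus $\tilde x_i^*\notin D_N$, and so $i\in J(u+sw)\setminus J(u)$. This contradicts the choice of $u$ and proves the claim.

*Step 3: passing to the limit.* Put $K_0=\{(x_0,0)\}$ and $\theta_0=1$. For $n\ge1$, apply Step 2 to $K_{n-1}$ and $\theta_{n-1}$ with $N=n$ and $\rho=2^{-n}$, and call the result $K_n$ and $\theta_n$. Before continuing, decrease $\theta_n$ so that
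$$\theta_n\le\theta_{n-1}/2,\qquad\operatorname{dist}(x^*,D_n)>2\theta_n\quad\text{for all }(x,x^*)\in K_n.$$
This preserves (b).

By (a), each element of $K_{n+1}$ has a predecessor in $K_n$. The sets $K_n$ are finite and nonempty, so König's lemma yields an infinite chain $(z_n,z_n^*)\in K_n$. By (a) and (b) it satisfies
$$\|z_{n+1}-z_n\|\le2^{-n}+\theta_n,\qquad\|z_{n+1}^*-z_n^*\|\le\theta_n\qquad(n\ge1).$$
The chain therefore converges to some $(z,z^*)\in\operatorname{gph}\partial f$ with $\|z^*\|\le r$. For every $n\ge1$,
$$\|z^*-z_n^*\|\le2\theta_n<\operatorname{dist}(z_n^*,D_n).$$
Hence $z^*$ belongs to no $D_n$, contrary to (2). ∎

*Remark 1* For $f=\delta_B$ and $U=X^*$ one recovers Fonf's theorem for the set of norm attaining functionals, though not its version for arbitrary James boundaries. In Theorem 3.1 the function need not have a point of continuity, the sets $D_n$ need not be symmetric, and $U$ may be arbitrarily small.

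## 4. Characterizing $(LSC)$ by the formula for the classical subdifferential

We can now prove the main result.

**Theorem 4.1** *Let $X$ be a Banach space containing no copy of $c_0$, $Y$ a metrizable locally convex space and $\Phi$ a perturbation function on $X\times Y$.*

(i) *If $U\subseteq\operatorname{dom}F^*$ is open in $X^*$ and $p=F^*$ on $U\cap\operatorname{Im}\partial F$, then $p=F^*$ on $U$. In particular, $(L_0)$ holds if and only if*
$$p=F^*\quad\text{on }\operatorname{Im}\partial F\cup\operatorname{int}\operatorname{dom}F^*.$$

(ii) *The condition $(LSC)$ holds if and only if $(L_0)$ holds and, for all $\varepsilon>0$ and $x\in X$,*
$$\partial_\varepsilon F(x)\setminus\operatorname{int}\operatorname{dom}F^*\subseteq\bigcap_{\eta>0}\operatorname{Pr}_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big).\tag{11}$$

(iii) *If $\operatorname{dom}F^*$ is open, then $(LSC)$ is equivalent to $(L_0)$. In this case $(L_0)$ implies $(L_\varepsilon)$ for every $\varepsilon\ge0$.*

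*Proof* (i) We may assume $U\ne\emptyset$. Let $(V_n)$ be a decreasing base of absolutely convex neighborhoods of $0$ in $Y$. The polars $V_n^\circ$ are convex and weak$^*$ compact, and they increase to $Y^*$. Define
$$D_n=\{x^*\in X^*:\Phi^*(x^*,y^*)\le n\text{ for some }y^*\in V_n^\circ\}.$$
These sets are convex and increase to $\operatorname{dom}p$. Each is weak$^*$ closed, being the projection of a weak$^*$ closed subset of $X^*\times V_n^\circ$ along a compact factor.

By hypothesis $U\cap\operatorname{Im}\partial F\subseteq\operatorname{dom}p$. Theorem 3.1 shows that some $D_n$ contains a ball. Since $p\le n$ there, $\operatorname{int}\operatorname{dom}p$ is nonempty and $p$ is continuous on it.

By Lemma 2.3, $U\cap\operatorname{Im}\partial F$ is dense in $U$. Therefore
$$U\subseteq\operatorname{int}\operatorname{cl}(\operatorname{dom}p)=\operatorname{int}\operatorname{dom}p.$$
So $p$ and $F^*$ are continuous on $U$ and agree on a dense subset, whence they agree on $U$. The second assertion follows from Lemma 2.2, with $U=\operatorname{int}\operatorname{dom}F^*$.

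(ii) "⇒" This is contained in Lemma 2.1(i).

"⇐" We show that $p=F^*$. On $\operatorname{int}\operatorname{dom}F^*$ this follows from (i), and outside $\operatorname{dom}F^*$ from $p\ge F^*$. Let $x^*$ be any remaining point and let $\varepsilon>0$. Since $F^*(x^*)$ is finite, $x^*\in\partial_\varepsilon F(x)$ for some $x$. By (11) and (1),
$$p(x^*)\le\langle x^*,x\rangle-F(x)+\varepsilon\le F^*(x^*)+\varepsilon.$$
Now let $\varepsilon\downarrow0$.

(iii) Since $\partial_\varepsilon F(x)\subseteq\operatorname{dom}F^*$, the left-hand side of (11) is empty. Apply (ii) and Lemma 2.1(i). ∎

The hypothesis on $X$ cannot be weakened within the class of normed spaces, even for linear constraints with a one-dimensional perturbation.

**Theorem 4.2** *For a normed space $X$ the following are equivalent:*

(i) *$X$ is complete and contains no copy of $c_0$;*

(ii) *$(L_0)$ implies $(LSC)$ for every metrizable locally convex space $Y$ and every perturbation function on $X\times Y$ with $\operatorname{dom}F^*$ open;*

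(iii) *$(R_0)$ implies $(LSC)$ for every perturbation function on $X\times\mathbb R$ that is an indicator function and has $\operatorname{dom}F$ bounded.*

*Proof* Theorem 4.1 gives (i) ⇒ (ii). For (ii) ⇒ (iii), note that $(R_0)$ implies $(L_0)$ and that $\operatorname{dom}F^*=X^*$ in (iii).

Suppose that (i) fails. We first find an infinite dimensional closed subspace $M$ of $X$, functionals $a_n\in M^*$ with $\|a_n\|\le1$ and numbers $b_n$ such that
$$W=\{x\in M:\langle a_n,x\rangle\le b_n\ \forall n\ge1\}$$
is nonempty, bounded and has the following property.

$(*)$ If $a\in M^*$ attains its supremum over $W$ at $x$, then $a$ is a finite, possibly empty, nonnegative combination of functionals $a_n$ with $\langle a_n,x\rangle=b_n$.

If $X$ contains a copy $M$ of $c_0$, let $W$ correspond to the unit ball of $c_0$. Describe it by the inequalities $\pm x_k\le1$, suitably scaled. If $a\in\ell_1$ attains its supremum at $x\in W$, then $x_k=\operatorname{sign}a(k)$ whenever $a(k)\ne0$. As $x\in c_0$, this happens for finitely many $k$ only, and $(*)$ follows.

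If $X$ is incomplete, let $M$ be the closed linear span of a nonconvergent Cauchy sequence. By a theorem of Fonf [13], every incomplete separable normed space contains a nonempty bounded closed convex set on which no nonzero continuous linear functional attains its supremum. Let $W$ be such a set in $M$. By separability it is a countable intersection of closed half-spaces, and $(*)$ holds trivially.

In both cases put
$$C=\{(x,y)\in M\times[0,+\infty):\langle a_n,x\rangle\le b_n+ny\ \forall n\ge1\},\qquad\Phi=\delta_C.$$
Then $\Phi$ is a perturbation function with $F=\delta_W$. Let $x^*\in\partial F(x)$, write $x^*|_M=\sum\lambda_na_n$ as in $(*)$, and set $t=-\sum n\lambda_n$. For $(u,y)\in C$,
$$\langle x^*,u\rangle+ty=\sum\lambda_n(\langle a_n,u\rangle-ny)\le\sum\lambda_nb_n=\langle x^*,x\rangle.$$
Thus $(x^*,t)\in\partial\Phi(x,0)$, and $(R_0)$ holds.

Now fix $x_0\in W$ and choose unit vectors $z_k\in M$ annihilated by $a_1,\dots,a_k$. Then $(x_0+kz_k,1)\in C$ for every $k$. By the uniform boundedness principle there is $x^*\in X^*$ with $\sup_k\langle x^*,kz_k\rangle=+\infty$. Hence $\Phi^*(x^*,t)=+\infty$ for every $t$, while $F^*(x^*)$ is finite. So $(LSC)$ fails, and (iii) fails with it. ∎

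At boundary points of $\operatorname{dom}F^*$ the classical formula may miss a duality gap, even on the real line.

**Example 4.3** Let $X=Y=\mathbb R$. Modifying a classical example of a duality gap, put $\Phi(x,y)=e^{-x}+e^{-\sqrt{xy}}$ for $x,y\ge0$ and $\Phi=+\infty$ otherwise. Then $\operatorname{dom}F^*=(-\infty,0]$ and $\operatorname{Im}\partial F=(-\infty,0)$.

A proper convex function on $\mathbb R$ agrees with its lower semicontinuous hull in the interior of the domain of that hull. So $p=F^*$ on $(-\infty,0)$ by Lemma 2.1, and $(L_0)$ holds. However, $\Phi^*(0,t)\ge ty$ for all $t\in\mathbb R$ and $y>0$. Therefore $p(0)\ge0>-1=F^*(0)$, and $(LSC)$ fails.

For a smaller class of spaces $X$, a category argument removes the assumption on $Y$.

**Proposition 4.4** *If $X$ is a Banach space with the Radon–Nikodým property, the conclusions of Theorem 4.1 hold for every separated locally convex space $Y$.*

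*Proof* Only (i) needs a new proof. By Collier's theorem [7], on the dual of such a space every weak$^*$ lower semicontinuous convex function is Fréchet differentiable on a dense $G_\delta$ subset of its set of points of finiteness and continuity. A Fréchet derivative of $F^*$ belongs to $X$ (see [3]). Hence $U\cap\operatorname{Im}\partial F$ contains a dense $G_\delta$ subset of $U$.

Given $x^*\in U$, Baire's theorem yields $z_k^*\to0$ with $x^*\pm z_k^*\in U\cap\operatorname{Im}\partial F$. By the convexity of $p$,
$$p(x^*)\le\tfrac12F^*(x^*+z_k^*)+\tfrac12F^*(x^*-z_k^*)\to F^*(x^*).\qquad∎$$

*Remark 2* We do not know whether the metrizability of $Y$ can be dropped for all Banach spaces containing no copy of $c_0$.

We turn to two particular perturbation functions. In both corollaries, $X$ is a Banach space containing no copy of $c_0$, $Y$ is a metrizable locally convex space, and $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. The first one determines, in this setting, when the closures can be omitted from the formula of Hiriart-Urruty and Phelps [14].

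**Corollary 4.5** *Let $g:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $A:X\to Y$ be linear and continuous. Assume that $f+g\circ A$ is proper and that its conjugate has an open domain. Then*
$$\partial(f+g\circ A)(x)=\bigcap_{\eta>0}\big(\partial_\eta f(x)+A^*\partial_\eta g(Ax)\big)\quad\forall x\in X$$
*if and only if $\inf_{y^*\in Y^*}\{f^*(\cdot-A^*y^*)+g^*(y^*)\}$ is weak$^*$ lower semicontinuous.*

*Proof* Take $\Phi(x,y)=f(x)+g(Ax+y)$, so that $\Phi^*(x^*,y^*)=f^*(x^*-A^*y^*)+g^*(y^*)$. Young's inequality for $f$ and $g$ gives
$$\operatorname{Pr}_{X^*}(\partial_\eta\Phi(x,0))\subseteq\partial_\eta f(x)+A^*\partial_\eta g(Ax)\subseteq\operatorname{Pr}_{X^*}(\partial_{2\eta}\Phi(x,0)).$$
The stated formula is therefore $(L_0)$, and Theorem 4.1(iii) applies. ∎

*Remark 3* Take $Y=X$ and $A$ the identity. Under the hypotheses of Corollary 4.5, the classical sum rule $\partial(f+g)=\partial f+\partial g$ then implies $(f+g)^*=f^*\square g^*$. In [4, Corollary 3.9] and [2, Theorem 3.2] this identity is derived from assumptions on the $\varepsilon$-subdifferentials for all $\varepsilon>0$.

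**Corollary 4.6** *Let $S\subseteq X$ be closed and convex, let $C\subseteq Y$ be a closed convex cone with dual cone $C^*$, and let $g:X\to Y$ be such that $E=\{(x,y):y\in g(x)+C\}$ is closed and convex. Assume that $\operatorname{dom}f\cap S\cap g^{-1}(-C)$ is nonempty and bounded. If*
$$\inf_{x\in S,\ g(x)\in-C}\{f(x)-\langle x^*,x\rangle\}=\sup_{y^*\in C^*}\inf_{x\in S}\{f(x)-\langle x^*,x\rangle+\langle y^*,g(x)\rangle\}$$
*holds for each $x^*\in X^*$ for which the left-hand infimum is attained, then it holds for all $x^*\in X^*$.*

*Proof* For $\Phi(x,y)=f(x)+\delta_S(x)+\delta_E(x,y)$ the two sides are $-F^*(x^*)$ and $-p(x^*)$, and $\operatorname{dom}F^*=X^*$. Apply Theorem 4.1(i) with $U=X^*$. ∎

## 5. The closedness type condition and $\varepsilon$-optimality conditions

Under the hypotheses of Theorem 4.1(iii), formula $(R_0)$ yields stable zero duality gap. For it always to yield dual attainment as well, more is required of $X$.

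**Theorem 5.1** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *$(R_0)$ implies $(RC)$ for every separated locally convex space $Y$ and every perturbation function on $X\times Y$ with $\operatorname{dom}F^*$ open;*

(iii) *$(R_0)$ implies $(RC)$ for every perturbation function on $X\times\mathbb R$ that is an indicator function and has $\operatorname{dom}F$ bounded.*

*Proof* The implication (i) ⇒ (ii) is a routine observation. The function $F^*$ is continuous on its domain, so at each point of it there is a subgradient in $X^{**}=X$. Thus $\operatorname{Im}\partial F=\operatorname{dom}F^*$, and Lemmas 2.2 and 2.1(ii) apply. The implication (ii) ⇒ (iii) is clear.

Suppose that $X$ is not reflexive. It then has a separable nonreflexive closed subspace $M$. By Kadec's theorem (see [10, Chapter II]), $M$ has an equivalent locally uniformly rotund norm $|\cdot|$. This means that $|x|=|x_n|=1$ and $|x+x_n|\to2$ imply $x_n\to x$. Let $W$ be the unit ball of this norm. By James' theorem [15] there is $a\in M^*$ whose supremum over $W$ equals $1$ and is not attained.

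Choose $x_n\in M$ with $|x_n|=1$ and $\langle a,x_n\rangle\ge1-n^{-2}$. Let $\Phi=\delta_C$, where $C$ is the closed convex hull of
$$(W\times\{0\})\cup\{((1+n^{-1})x_n,\,n^{-2}):n\ge1\}.$$
The closed convex set $\{(x,y)\in M\times[0,+\infty):|x|\le1+\sqrt y\}$ contains $C$, so $F=\delta_W$. Moreover,
$$\Phi^*(x^*,t)=\max\Big\{F^*(x^*),\ \sup_{n\ge1}\big[(1+n^{-1})\langle x^*,x_n\rangle+tn^{-2}\big]\Big\}.$$

Let $x^*\in\partial F(x)$. If $x^*$ vanishes on $M$, then $\Phi^*(x^*,0)=F^*(x^*)$. Otherwise $|x|=1$, and
$$\limsup_n\langle x^*,x_n\rangle<F^*(x^*).$$
Indeed, equality would give $|x+x_n|\to2$ along a subsequence. That subsequence would converge to $x$, giving $\langle a,x\rangle=1$, which is impossible.

Consequently $(1+n^{-1})\langle x^*,x_n\rangle\le F^*(x^*)$ for all but finitely many $n$. For sufficiently negative $t$ we get $\Phi^*(x^*,t)=F^*(x^*)$. By Lemma 2.2, $(R_0)$ holds.

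Finally, let $x^*\in X^*$ extend $a$. For any $t\in\mathbb R$ and sufficiently large $n$,
$$\Phi^*(x^*,t)\ge(1+n^{-1})(1-n^{-2})+tn^{-2}>1=F^*(x^*).$$
By Lemma 2.1(ii), $(RC)$ fails. Thus (iii) implies (i). ∎

*Remark 4* Theorems 4.2 and 5.1 separate the two regularity conditions in terms of the geometry of $X$. In $\ell_1$ or $L_1[0,1]$, with $Y$ metrizable and $\operatorname{dom}F^*$ open, formula $(R_0)$ always implies $(LSC)$ but need not imply $(RC)$.

For coercive problems, Theorem 4.1 also lets us replace $(LSC)$ by $(L_0)$ in the $\varepsilon$-optimality conditions of [4, Theorem 4.6]. No openness assumption is needed here.

**Theorem 5.2** *Let $X$, $Y$ and $\Phi$ be as in Theorem 4.1. Assume that $F$ is coercive and that $(L_0)$ holds. Let $\varepsilon\ge0$ and $\bar x\in X$. Then $F(\bar x)\le\inf_XF+\varepsilon$ if and only if for every $\eta>0$ there is $y_\eta^*\in Y^*$ with $(0,y_\eta^*)\in\partial_{\varepsilon+\eta}\Phi(\bar x,0)$.*

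*Proof* Coercivity gives $0\in\operatorname{int}\operatorname{dom}F^*$. By Theorem 4.1(i), $p(0)=F^*(0)=-\inf_XF$, and this number is finite. Both conditions fail when $\bar x\notin\operatorname{dom}F$. Otherwise the assertion is (1) with $x=\bar x$ and $x^*=0$. ∎
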